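# Pessimistic Integral Inverse Problems over Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pessimistic integral inverse problem, a leader changes the follower's weights by an integer vector of least $\ell_1$-norm so that a prescribed solution becomes the only optimum. We consider followers that solve a linear program over $\{y : Ay=b,\ l\le y\le u\}$ with $A$ totally unimodular and all data integral. If ties are allowed, integrality of the modifications is known to cost nothing. We determine the matrices for which this remains true when ties are forbidden. The relaxation that asks for a margin of one over all other integer solutions has an integral optimum for every choice of the remaining data if and only if the matroid of $A$ is cographic.

We also prove a complexity dichotomy for all classes of regular matroids closed under minors and 2-sums. The problem is solvable in polynomial time if all members of the class are cographic or the class has bounded branch-width, and it is strongly $\mathcal{NP}$-hard otherwise. In particular, it is hard for flows in $K_{3,3}$-minor-free graphs, where its zero-weight case, the feedback arc set problem, is tractable. Finally, we allow ties but let the original weights be half-integral. On a minor-closed class of regular matroids, this problem is polynomial if the branch-width is bounded and strongly $\mathcal{NP}$-hard otherwise.

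## 1 Introduction

A leader who cannot predict how the follower breaks ties has to make the desired solution the only optimal one. With continuous weight modifications, the extra cost is arbitrarily small. With integral modifications, ties can only be broken in whole units, and the leader must work out which ties can share a unit.

To be precise, let $A\in\{0,\pm1\}^{m\times n}$ be totally unimodular (TU), and let $b,l,u$ be integral, with infinite bounds allowed. Let $y^0$ be a vertex of $Y=\{y: Ay=b,\ l\le y\le u\}$ and let $d\in\mathbb Z^n$. The *pessimistic integral inverse problem* is

$$\min\Big\{\|w\|_1 \;:\; \operatorname*{arg\,min}_{y\in Y}\,(d+w)^\top y=\{y^0\},\ w\in\mathbb Z^n\Big\}.\tag{P}$$

Simply dropping integrality yields a problem that need not attain its optimum. However, a strict inequality between integers holds with a margin of one. The natural linear relaxation of (P) is therefore

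$$\min\big\{\|w\|_1 \;:\; (d+w)^\top (y-y^0)\ge 1\ \ \forall y\in (Y\cap\mathbb Z^n)\setminus\{y^0\},\ w\in\mathbb R^n\big\}.\tag{R}$$

We write (O) for the *optimistic* version of (P), in which $y^0$ only needs to be one of the optimal solutions.

Continuous inverse linear programs under the $\ell_1$-norm are again linear programs [AO01]. Ley and Merkert [LM26] deduce that, for TU matrices and integral $d$, the integrality constraint of (O) can be dropped, so (O) is solvable in polynomial time. Frank and Murota [FM21] give min-max formulas for optimistic integral inverse problems over box-TDI polyhedra. Ley and Merkert also observe that the pessimistic and optimistic values can differ by an arbitrary amount. Their two results lead to the question of this paper: *for which TU matrices is integrality still free for a pessimistic leader?*

Integral weights that make given solutions uniquely optimal are studied in [ABSS18], also for min cost flows and more general polyhedra. That work concentrates on approximation algorithms and on the $\ell_\infty$-norm of the weights, with extensions to distances from given weights.

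Much more is known for $d=0$. For a 0-1 problem, (P) then asks for the fewest variables whose values determine $y^0$. Variants of this question are known as forcing problems. For a given solution, they are tractable for spanning trees and shortest paths [GGK+25] and for planar bipartite matchings [PK98], and $\mathcal{NP}$-hard for general bipartite matchings [AMM04]. For the zero circulation in a digraph, one obtains the $\mathcal{NP}$-hard feedback arc set problem [Kar72]. Its linear relaxation is exact on planar digraphs by the Lucchesi–Younger theorem [LY78], and even on all $K_{3,3}$-minor-free digraphs [BFM94].

We show that (R) has an integral optimum for all $b,l,u,y^0,d$ exactly if the matroid of $A$ is cographic. Sufficiency is an application of the Edmonds–Giles theorem. It comes with a min-max formula and a polynomial-time algorithm, which covers planar min cost flows and directed minimum cuts with positive capacities. For flows, the condition is planarity, so the extension to $K_{3,3}$-minor-free graphs does not survive general weights.

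The obstructions behind this characterization also cause hardness. Each of $K_5$ and $K_{3,3}$ yields a gadget that charges the leader extra for odd potential differences. With these gadgets we classify the complexity of (P) on every class of regular matroids closed under minors and 2-sums, and for flows in $H$-minor-free graphs for every graph $H$. The same reduction shows that integrality of $d$ is essential for the polynomial-time result on (O) in [LM26], unless $\mathcal P=\mathcal{NP}$.

Section 2 compares (P) with (R). Section 3 contains the complexity classification, and Section 4 treats half-integral original weights.

## 2 Relaxed vs. Integral

The matroid $M(A)$ has the set $E$ of columns of $A$ as its ground set, and its circuits are the minimal linearly dependent sets. Matroids of TU matrices are called *regular*. A matroid is *cographic* if its circuits are the minimal cuts of a graph. The incidence matrix of a digraph yields the cycle matroid of the underlying graph, which is cographic exactly if the graph is planar. We use two standard facts, see [Sch86, Oxl11].

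- **(T1)** If $B$ is TU with $N$ columns, every $x\in\ker B$ is a sum $\sum_i\mu_ih^i$ of at most $N$ terms, with $\mu_i>0$ and $0\neq h^i\in\ker B\cap\{0,\pm1\}^N$. Each non-zero entry of $h^i$ has the sign of the corresponding entry of $x$. For integral $x$, the $\mu_i$ can be chosen integral.
- **(T2)** Two TU matrices with the same matroid have the same kernel, up to negating coordinates.

Let $\mathcal Z$ be the set of non-zero $z\in\{0,\pm1\}^n$ with $y^0+z\in Y$.

**Lemma 2.1.** *The vertex $y^0$ is optimal for weights $c$ if and only if $c^\top z\ge0$ for all $z\in\mathcal Z$. It is the only optimum if and only if all these inequalities are strict. A vector $w$ is feasible for (R) if and only if $(d+w)^\top z\ge1$ for all $z\in\mathcal Z$. In particular, the feasible solutions of (P) are the integral feasible solutions of (R).*

*Proof.* The conditions are clearly necessary. For sufficiency, decompose $y-y^0$ by (T1), where $y\in Y\setminus\{y^0\}$. Since $y^0$ and the bounds are integral, every $h^i$ lies in $\mathcal Z$. If $y$ is integral, we may take $\mu_i\ge1$. □

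All paths and cycles in digraphs are directed. The *circulation instance* of a digraph with arc lengths $d$ has the incidence matrix as $A$, and $b=0$, $l=0$, $u=\mathbf 1$, $y^0=0$. Here $w$ is feasible for (R) exactly if every cycle has length at least one under $d+w$.

### 2.1 Matrices with a Gap

**Definition 2.2.** A *parity gadget* consists of a digraph $\Gamma$ with two terminals $p,q$, integral arc lengths $d$ and an integer $k$, such that the following holds.

- **(G1)** Let $w$ and $\tau$ be integral. If, under $d+w$, all cycles have positive length and all $p$–$q$ paths have length at least $\tau$, then $\|w\|_1\ge k+\tau/2$.
- **(G2)** For $\tau\in\{0,2\}$ there is an integral $w^\tau\ge0$ with $\|w^\tau\|_1=k+\tau/2$ such that, under $d+w^\tau$, all cycles have positive length and a shortest $p$–$q$ path has length $\tau$.

Thus, raising the distance from $p$ to $q$ from zero to one costs as much as raising it to two. The first gadget below comes from the Möbius ladder, a well-known fractional example for feedback arc sets, see [GJR85]. The second one needs non-zero lengths.

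**Lemma 2.3.** *For each $K\in\{K_{3,3},K_5\}$ there is a parity gadget $\Gamma_K$ that becomes an orientation of $K$ when the arc $qp$ is added. Its lengths lie in $\{0,\pm1\}$, and at most one of them is negative.*

*Proof.* In both cases we list $2k$ cycles and one $p$–$q$ path, all of length zero under $d$, that together use each arc at most twice. Adding their inequalities gives $2\|w\|_1\ge2k+\tau$, which is (G1).

*The case $K_{3,3}$.* Take nodes $a_1,a_2,a_3,b_1,b_2,b_3$, the arcs $a_ib_i$, and all arcs $b_ia_j$ with $i\ne j$ except $b_1a_2$. Let $p=a_2$, $q=b_1$, $d=0$ and $k=1$. For (G1), use the cycles $a_1b_1a_3b_3$ and $a_2b_2a_3b_3$ and the path $a_2b_2a_1b_1$.

For $\tau=0$, raise $a_3b_3$ by one. Every cycle contains this arc, and the path above keeps length zero. For $\tau=2$, raise $a_1b_1$ and $a_2b_2$ by one. Every cycle contains one of these arcs, and every $p$–$q$ path contains both.

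*The case $K_5$.* Take nodes $0,\dots,4$, let $p=0$, $q=2$ and $k=2$, and use the following arcs.

| Arc | 01 | 12 | 23 | 34 | 40 | 31 | 42 | 03 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| $d$ | 0 | 0 | 0 | −1 | 0 | 0 | 1 | 1 | 0 |
| $w^0$ | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 0 | 0 |
| $w^2$ | 1 | 1 | 0 | 1 | 0 | 0 | 0 | 0 | 0 |

For (G1), use the triangles $123$, $234$, $340$, $401$ and the path $012$.

Under $d+w^2$, all lengths are non-negative, and the arcs of length zero go forward in the order $2,3,1,4,0$. Hence all cycles are positive. All arcs leaving $0$ or entering $2$ have length one, so the path $012$ of length two is shortest.

Under $d+w^0$, subtract one from the arcs entering node $3$ and add one to the arcs leaving it. This changes the length of no cycle and no $0$–$2$ path. Afterwards, an arc $ij$ has length zero if $i<j$ and length one otherwise. Hence all cycles are positive, and the path $012$ of length zero is shortest. □

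To locate a gadget in a given matrix, we use Bixby's version of Kuratowski's theorem [Bix77]. It states that a regular matroid that is not cographic has $M(K_5)$ or $M(K_{3,3})$ as a series minor. That is, some restriction of it is the cycle matroid of a subdivision of $K_5$ or $K_{3,3}$.

**Proposition 2.4.** *Let $A$ be TU and let $M(A)$ not be cographic. Then there is an instance with matrix $A$, bounds $l=0$, $u=\mathbf 1$ and $\|d\|_\infty\le2$ in which the value of (R) is smaller than that of (P).*

*Proof.* Let the restriction of $M(A)$ to $E'\subseteq E$ be the cycle matroid of a subdivision of $K\in\{K_5,K_{3,3}\}$. Add the arc $qp$ with length zero to $\Gamma_K$. Subdivide the arcs into paths to obtain a digraph $D$ with arc set $E'$ and this cycle matroid. Lengths and modifications of an arc are placed on the first arc of its path, and the other arcs get zero.

By (T2), there are signs $\sigma_e\in\{\pm1\}$ such that the vectors of $\ker A$ supported in $E'$ are the vectors $(\sigma_ex_e)_{e\in E'}$, where $x$ satisfies flow conservation in $D$. Let $y^0_e=1$ if $e\in E'$ and $\sigma_e=-1$, and $y^0_e=0$ otherwise. Put $b=Ay^0$. For $e\in E'$, let $d_e$ be $\sigma_e$ times the length of $e$, and let $d_e=2$ otherwise. Up to the signs $\sigma$, the members of $\mathcal Z$ supported in $E'$ are the non-empty arc-disjoint unions of cycles of $D$.

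Apply the modification $\frac12(w^0+w^2)$, with signs $\sigma$. Its norm is $k+\frac12$. By (G2), cycles avoiding $qp$ get length at least one, and cycles through $qp$ get length at least $\frac12(0+2)=1$. A member of $\mathcal Z$ that uses a column outside $E'$ has weight at least $2-1=1$. So the value of (R) is at most $k+\frac12$.

Now let $w$ be feasible for (P). Summing $\sigma_ew_e$ along the subdivision paths gives an integral modification of $\Gamma_K+qp$ that has norm at most $\|w\|_1$ and makes all cycles positive. Let $j$ be its entry on $qp$. Then (G1) with $\tau=1-j$ gives
$$\|w\|_1\ \ge\ |j|+k+\tfrac{1-j}{2}\ \ge\ k+\tfrac12 .$$
By integrality, $\|w\|_1\ge k+1$. □

### 2.2 Matrices Without a Gap

For the positive results we *normalize* the instance. We remove all variables with $l_e=u_e$, whose weights are irrelevant, and negate those with $y^0_e=u_e$. This replaces $M(A)$ by a restriction. With $L=\{e:y^0_e=l_e\}$, we then have
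$$\mathcal Z=\{z\in\{0,\pm1\}^n\setminus\{0\}: Az=0,\ z_e\ge0\ \forall e\in L\}.$$
Since $y^0$ is a vertex, every $z\in\mathcal Z$ satisfies $1\le\mathbf 1_L^\top z\le n$. In particular, $w=\mathbf 1_L-d$ is feasible for (P).

Write $\delta^-(U)$ and $\delta^+(U)$ for the arcs entering and leaving a node set $U$.

**Lemma 2.5** ([EG77])**.** *Let $\mathcal F$ be a family of non-empty proper node sets of a digraph, and let $h:\mathcal F\to\mathbb Z$. Whenever $U,U'\in\mathcal F$ intersect and do not cover all nodes, assume that $U\cap U',U\cup U'\in\mathcal F$ and $h(U)+h(U')\le h(U\cap U')+h(U\cup U')$. Then the system*
$$x(\delta^-(U))-x(\delta^+(U))\ge h(U)\qquad\forall U\in\mathcal F,$$
*together with any integral bounds on $x$, is totally dual integral.*

**Theorem 2.6.** *For a TU matrix $A$, the following are equivalent.*

*(a) $M(A)$ is cographic.*

*(b) For all integral $b,l,u,d$ and every vertex $y^0$, the value of (P) equals*
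$$\max\ \sum_{i=1}^r\big(d^\top y^0-d^\top y^i+1\big),$$
*taken over all $r\ge0$ and all $y^1,\dots,y^r\in(Y\cap\mathbb Z^n)\setminus\{y^0\}$, not necessarily distinct, with $\|\sum_i(y^i-y^0)\|_\infty\le1$.*

*(c) For all integral $b,l,u,d$ and every vertex $y^0$, problem (R) has an integral optimal solution.*

*Proof.* If $w$ is feasible for (R) and $y^1,\dots,y^r$ are as in (b), then
$$\|w\|_1\ \ge\ w^\top\sum_i(y^i-y^0)\ \ge\ \sum_i\big(d^\top y^0-d^\top y^i+1\big).\tag{1}$$
So (b) implies (c). By Proposition 2.4, (c) implies (a).

Assume (a) and normalize the instance. The matroid remains cographic. By (T2), there is a weakly connected digraph $D=(V,E)$ such that $\ker A$ consists of the potential differences
$$z_e=\pi(\operatorname{head}e)-\pi(\operatorname{tail}e),\qquad \pi\in\mathbb R^V .$$
Let $\mathcal F$ consist of the sets $\emptyset\neq U\subsetneq V$ that no arc of $L$ leaves. For $U\in\mathcal F$, the vector $z^U=\mathbf 1_{\delta^-(U)}-\mathbf 1_{\delta^+(U)}$ lies in $\mathcal Z$.

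Conversely, each $z\in\mathcal Z$ comes from a non-constant integral potential $\pi$ that does not decrease along arcs of $L$. So $z$ is the sum of the vectors $z^U$ over the level sets $U=\{v:\pi(v)\ge j\}\in\mathcal F$, for integers $\min\pi<j\le\max\pi$. By Lemma 2.1, (R) is therefore equivalent to

$$\begin{aligned}\min\quad&\mathbf 1^\top(w^++w^-)\\ \text{s.t.}\quad&(w^+-w^-)^\top z^U\ge1-d^\top z^U\qquad\forall U\in\mathcal F\\ &w^+,w^-\ge0.\end{aligned}\tag{2}$$

View $w^-_e$ as the variable of a reversed copy of $e$. Since $z^U+z^{U'}=z^{U\cap U'}+z^{U\cup U'}$, Lemma 2.5 applies to (2). Hence (2) and its dual have integral optimal solutions. The dual maximizes $\sum_U\lambda_U(1-d^\top z^U)$ subject to $\lambda\ge0$ and $\|\sum_U\lambda_Uz^U\|_\infty\le1$. Taking $\lambda_U$ copies of $y^0+z^U$ for each $U$ gives equality in (1) for an integral $w$. This proves (b). □

**Corollary 2.7.** *If $M(A)$ is cographic, (P) is solvable in polynomial time. This remains true with integral lower and upper bounds on the entries of $w$.*

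*Proof.* The digraph $D$ can be found by an algorithm for recognizing network matrices [Sch86, Section 20.1]. Bounds on $w$ become integral bounds on $w^+$ and $w^-$, so (2) remains an integral polyhedron.

To separate its constraints, consider each ordered pair of distinct nodes $v,v'$. Minimize the modular function $U\mapsto(d+w)^\top z^U$ over all $U\in\mathcal F$ with $v\in U$ and $v'\notin U$. This is a minimum weight closure problem, which takes one minimum cut computation. The ellipsoid method thus finds an optimal vertex or detects infeasibility. □

**Corollary 2.8.** *For integral data, the pessimistic integral inverse problem is solvable in polynomial time for min cost flows in planar digraphs and for assignments in planar bipartite graphs. The same holds for minimum $s$–$t$ cuts in arbitrary digraphs, where a cut is identified with its source side and the modified capacities must be positive.*

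*Proof.* In the first two cases, $M(A)$ is the cycle matroid of a planar graph.

For cuts, use a potential $\pi_v\in[0,1]$ for each node, with $\pi_s=0$ and $\pi_t=1$. For each arc $a=vv'$, add a potential $\pi_a$ with $\pi_a\ge\pi_v$ and $\pi_a\ge\pi_{v'}$. Minimize $\sum_{a=vv'}(d_a+w_a)(\pi_a-\pi_v)$. For positive capacities, every optimal solution has $\pi_a=\max\{\pi_v,\pi_{v'}\}$. So the optimal face is bounded, and its vertices correspond bijectively to the minimum cuts $\{v:\pi_v=0\}$.

In the variables $\pi_v-\pi_s$, $\pi_a-\pi_v$ and $\pi_a-\pi_{v'}$, this is an instance with a cographic matroid. Apply Corollary 2.7 with $w_a\ge1-d_a$ and all other modifications fixed to zero. □

## 3 Complexity

### 3.1 Planar Graphs with Kuratowski Pieces

A *2-sum* of two graphs identifies an edge of one with an edge of the other and then deletes this edge. It corresponds to the 2-sum of their cycle matroids [Oxl11]. For $K\in\{K_5,K_{3,3}\}$, let $\mathcal G_K$ be the class of graphs that arise from a planar multigraph by 2-sums with copies of $K$. We write $x_+=\max\{x,0\}$.

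The reduction below adds up local lower bounds whose sum does not depend on the leader's choice. A budget equal to this sum forces equality in each of them, and the parity gadgets then produce a 3-colouring.

**Theorem 3.1.** *For each $K\in\{K_5,K_{3,3}\}$, problem (P) is $\mathcal{NP}$-hard for circulation instances with underlying graph in $\mathcal G_K$ and lengths in $\{-2,-1,0,1\}$.*

*Proof.* We reduce from 3-colourability of a planar graph $G$ [GJS76]. We may assume that $G$ is 2-connected, since this can be achieved by adding nodes of degree two inside faces. Fix an edge $st$. In polynomial time, one finds an acyclic orientation of $G$ whose only source is $s$ and whose only sink is $t$ [LEC67].

*Construction.* Replace each arc $vv'$ by nodes $v=v_0,v_1,v_2,v_3,v_4=v'$ with

- four *step arcs* $v_0v_1,\ v_1v_2,\ v_2v_3,\ v_3v_4$, which have offsets $\lambda_a=0,0,0,-2$, and
- two *parity arcs* $v_0v_2$ and $v_1v_3$.

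Add a *return arc* $ts$ with offset $-2$, and call the result $D_0$. It is planar, because the two parity arcs can be drawn on opposite sides of their path. It is strongly connected, and $D_0-ts$ is acyclic. Adding up one cycle through each arc gives an integral circulation $f\ge\mathbf 1$ on $D_0$ with polynomially bounded entries.

Let $k$ be the constant of $\Gamma_K$. The digraph $D$ arises from $D_0$ as follows.

- A step arc $a$ becomes $f_a$ parallel arcs of length $\lambda_a$ and one further parallel arc of length $\lambda_a+1$.
- A parity arc $a$ becomes $2f_a$ copies of $\Gamma_K$, each with $p$ at the tail and $q$ at the head of $a$.
- The return arc becomes $f_{ts}$ parallel arcs of length $-1$.

The underlying graph of $D$ lies in $\mathcal G_K$. The budget is
$$\gamma=2k\sum_{a\text{ parity}}f_a-\sum_{a\text{ step or return}}f_a\lambda_a .$$
For a potential $\pi$ on the nodes of $D_0$, write $\Delta_a=\pi(\operatorname{head}a)-\pi(\operatorname{tail}a)$. Since $f$ is a circulation, $\sum_af_a\Delta_a=0$. Thus every $\pi$ satisfies
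$$\sum_{a\text{ step or return}}f_a(\Delta_a-\lambda_a)+\sum_{a\text{ parity}}f_a(\Delta_a+2k)=\gamma.\tag{3}$$

*A feasible $w$ with $\|w\|_1\le\gamma$ yields a colouring.* All cycles of $D$ are positive under $d+w$, so the distances $\pi(v)$ from $s$ are well-defined integers. We bound the norm of $w$ on the part of $D$ that replaces an arc $a$.

- For a step arc, all parallel arcs have length at least $\Delta_a$ under $d+w$. The norm is at least
$$f_a(\Delta_a-\lambda_a)_++(\Delta_a-\lambda_a-1)_+\ \ge\ f_a(\Delta_a-\lambda_a),$$
and equality requires $\Delta_a-\lambda_a\in\{0,1\}$.
- For a parity arc, (G1) applies to each copy with $\tau=\Delta_a$. The norm is at least $2f_a\lceil k+\Delta_a/2\rceil\ge f_a(\Delta_a+2k)$, and equality requires $\Delta_a$ to be even.
- Each copy $e$ of the return arc closes a cycle with a shortest $s$–$t$ path, so $\pi(t)-1+w_e\ge1$. The norm is at least $f_{ts}(2-\pi(t))=f_{ts}(\Delta_{ts}-\lambda_{ts})$.

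By (3), equality holds throughout. Consider an arc $vv'$ of $G$. The differences on its first three step arcs lie in $\{0,1\}$, and any two consecutive ones have an even sum. Hence all three are equal. The fourth difference is $-2$ or $-1$. Therefore
$$\pi(v')-\pi(v)\in\{0,3\}+\{-2,-1\}=\{-2,-1,1,2\},$$
and $\pi$ modulo 3 is a proper colouring of $G$.

*A colouring yields a feasible $w$ with $\|w\|_1=\gamma$.* Let $\pi$ be a proper colouring of $G$ with values in $\{0,1,2\}$. Extend it to $D_0$ by giving the first three step arcs of $vv'$ the difference $1$ if $\pi(v')>\pi(v)$, and $0$ otherwise. Then $\Delta_a-\lambda_a\in\{0,1\}$ on step arcs, $\Delta_a\in\{0,2\}$ on parity arcs, and $\Delta_{ts}-\lambda_{ts}\ge0$.

For each step or return arc $a$, raise its $f_a$ identical copies by $\Delta_a-\lambda_a$. For each parity arc $a$, apply $w^{\Delta_a}$ from (G2) to each gadget copy. By (3), the total norm is $\gamma$.

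Cycles inside a gadget copy are positive by (G2). Any other cycle splits at the nodes of $D_0$ into pieces, each of which is a single arc or a path between the two terminals of a gadget copy. Define the *excess* of a piece from $x$ to $x'$ as its length minus $\pi(x')-\pi(x)$. The length of the cycle is the sum of the excesses.

Copies of step arcs and $p$–$q$ paths have non-negative excess. Copies of the return arc have excess one. A $q$–$p$ path has excess at least one, because together with a shortest $p$–$q$ path, which has excess zero, it forms a closed walk of positive length. Since $D_0-ts$ is acyclic, the cycle contains a return arc or a $q$–$p$ path. So it is positive. □

Both $K_5$ and $K_{3,3}$ are 3-connected, so 2-sums do not create them as minors. Hence the graphs in $\mathcal G_{K_5}$ have no $K_{3,3}$ minor, and those in $\mathcal G_{K_{3,3}}$ have no $K_5$ minor. On $\mathcal G_{K_5}$, the feedback arc set problem is solvable in polynomial time [BFM94]. The hardness there is caused by the original weights.

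### 3.2 Bounded Branch-Width

A *branch decomposition* of a matroid is a tree with inner nodes of degree three whose leaves are the elements of $E$. Each tree edge splits $E$ into two sets $X$ and $E\setminus X$. The *width* of the decomposition is the largest value of $\operatorname{rk}X+\operatorname{rk}(E\setminus X)-\operatorname{rk}E$ over these splits. The *branch-width* is the least possible width. It does not increase under taking minors and is invariant under duality.

We first treat (O) with fractional original weights, which will include (P) as a special case. The proof combines the proximity argument of [CGST86] with a dynamic program as in [CG07].

**Lemma 3.2.** *Fix $\beta$. Let $M(A)$ have branch-width at most $\beta$, and let $d\in\frac1\nu\mathbb Z^n$ for a positive integer $\nu$. Then (O) is solvable in time polynomial in $\nu$ and the input size.*

*Proof.* Normalize the instance. By pivoting, compute a TU matrix $A^*$ whose kernel is the row space of $A$. It represents the dual of $M(A)$. By LP duality, $y^0$ is optimal for $c$ exactly if $c=g+\rho$, where $A^*g=0$ and $\rho\ge0$ is supported in $L$. So (O) is the mixed-integer program

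$$\min\big\{\mathbf 1^\top(w^++w^-):\ A^*g=0,\ \ g+\rho-w^++w^-=d,\ \ \rho,w^\pm\ge0,\ \ w^\pm\in\mathbb Z^n\big\},\tag{4}$$

with variables $\rho_e$ only for $e\in L$. Its matrix is TU and has at most $4n$ columns.

Compute an optimal vertex $\xi^0$ of the LP relaxation of (4), and call its $g$-part $g^0$. Then $\nu\xi^0$ is integral. Let $\xi$ be optimal for (4). Fixing $w^\pm$ leaves a TU system, so we may assume that $\nu\xi$ is integral as well.

Write $\xi-\xi^0=\sum_i\mu_ih^i$ as in (T1), and put $h=\sum_i\lfloor\mu_i\rfloor h^i$. Both $\xi^0+h$ and $\xi-h$ satisfy the equations and lie coordinatewise between $\xi^0$ and $\xi$. So both are feasible for the relaxation. Optimality of $\xi^0$ shows that $h$ has non-negative objective value. As $h$ is integral, $\xi-h$ is optimal for (4). Moreover, $\|\xi-h-\xi^0\|_\infty\le4n$.

It therefore suffices to consider $g=g^0+x/\nu$ and to solve
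$$\min\Big\{\sum_e\varphi_e(x_e):\ A^*x=0,\ x\in\mathbb Z^n,\ \|x\|_\infty\le4n\nu\Big\}.$$
Here $\varphi_e(x_e)$ is the least $|w_e|$ over all integers $w_e$ with $d_e+w_e\ge g_e$ if $e\in L$, and with $d_e+w_e=g_e$ otherwise. It is $\infty$ if there is no such integer.

Compute a branch decomposition of width at most $\beta$ [HO08], and root it at a new node that subdivides an edge. Let $X$ be the set of leaves below a node. For every feasible $x$, the vector $A^*_Xx_X=-A^*_{E\setminus X}x_{E\setminus X}$ lies in the intersection of the column spaces of $A^*_X$ and $A^*_{E\setminus X}$. This space has dimension at most $\beta$, so its vectors are determined by at most $\beta$ of their coordinates. The entries of $A^*_Xx_X$ are integers of absolute value at most $4n^2\nu$. Thus there are at most $(8n^2\nu+1)^\beta$ candidates for this vector.

For each node and each candidate, store the least cost of a partial vector $x_X$ that produces it and produces candidates at all nodes below. The table of an inner node results from combining all pairs of entries of its two children. The entry for the zero vector at the root gives the optimum. □

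**Corollary 3.3.** *For TU matrices whose matroids have bounded branch-width, (P) is solvable in polynomial time.*

*Proof.* Normalize and put $d'=d-\frac1n\mathbf 1_L$. Every $z\in\mathcal Z$ satisfies $0<\frac1n\mathbf 1_L^\top z\le1$. For integral $w$, the inequalities $(d+w)^\top z\ge1$ and $(d'+w)^\top z\ge0$ are therefore equivalent. By Lemma 2.1, (P) for $d$ is (O) for $d'$. Apply Lemma 3.2 with $\nu=n$. □

### 3.3 A Dichotomy

All classes of matroids are assumed to be closed under isomorphism. We need the grid theorem of [GGW07]: for every finite field and every planar graph $G$, the matroids that are representable over this field and have no $M(G)$ minor have bounded branch-width. Regular matroids are binary. So a minor-closed class of regular matroids with unbounded branch-width contains the cycle matroids of all planar multigraphs.

**Theorem 3.4.** *Let $\mathcal M$ be a class of regular matroids that is closed under minors and 2-sums. Consider (P) for TU matrices $A$ with $M(A)\in\mathcal M$ and integral $b,l,u,d$.*

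*(a) If all members of $\mathcal M$ are cographic, or if $\mathcal M$ has bounded branch-width, the problem is solvable in polynomial time.*

*(b) Otherwise it is strongly $\mathcal{NP}$-hard, even for circulation instances.*

*Proof.* Part (a) follows from Corollaries 2.7 and 3.3. In case (b), $\mathcal M$ contains the cycle matroids of all planar multigraphs. It also has a non-cographic member, and hence contains $M(K)$ for some $K\in\{K_5,K_{3,3}\}$. By closure under 2-sums, it contains the matroids of all instances constructed in Theorem 3.1 for this $K$. □

**Corollary 3.5.** *Fix a graph $H$. For min cost flows with integral data in $H$-minor-free digraphs, (P) is solvable in polynomial time if $H$ is planar, and strongly $\mathcal{NP}$-hard otherwise.*

*Proof.* If $H$ is planar, the $H$-minor-free graphs have bounded treewidth [RS86]. Their cycle matroids then have bounded branch-width, and Corollary 3.3 applies. Otherwise $H$ has $K_5$ or $K_{3,3}$ as a minor. Then all graphs in $\mathcal G_{K_{3,3}}$ or in $\mathcal G_{K_5}$, respectively, are $H$-minor-free, and Theorem 3.1 applies. □

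Thus, excluding either Kuratowski graph leaves the flow problem hard, while excluding both makes it tractable by Corollary 2.8.

## 4 Half-Integral Original Weights

For integral $d$, problem (O) is tractable for every TU matrix [LM26, Theorem 3.9]. We now let $d$ be half-integral. Equivalently, the weights are integral but can only be changed in steps of two. A single arc then takes over the role of a parity gadget, so the cographic case is no longer an exception.

**Theorem 4.1.** *Let $\mathcal M$ be a minor-closed class of regular matroids. Consider (O) for TU matrices $A$ with $M(A)\in\mathcal M$, integral $b,l,u$ and $d\in\frac12\mathbb Z^n$. If $\mathcal M$ has bounded branch-width, the problem is solvable in polynomial time. Otherwise it is strongly $\mathcal{NP}$-hard, even for planar circulation instances.*

*Proof.* The first statement is Lemma 3.2 with $\nu=2$. By the grid theorem, it remains to prove hardness for planar circulation instances.

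Call two parallel arcs of lengths $\lambda/2$ and $(\lambda+1)/2$ a *$\lambda$-pair*. Take $D_0$ and $f$ from the proof of Theorem 3.1, and define $\gamma$ as there with $k=0$. Replace

- each step arc $a$ by $f_a$ parallel $\lambda_a$-pairs and one $(\lambda_a+1)$-pair,
- each parity arc $a$ by $2f_a$ parallel arcs of length zero, and
- the return arc by $f_{ts}$ parallel $\lambda_{ts}$-pairs.

The resulting digraph is planar. An integral $w$ is feasible for (O) exactly if there is no negative cycle. By taking twice the distances from $s$, this holds exactly if there is an integral potential $\pi$ such that every arc replacing $a$ has modified length at least $\Delta_a/2$.

For given $\pi$, the cheapest way to achieve this on a $\lambda$-pair costs
$$\Big\lceil\frac{\Delta_a-\lambda}{2}\Big\rceil_++\Big\lceil\frac{\Delta_a-\lambda-1}{2}\Big\rceil_+=(\Delta_a-\lambda)_+ .$$
On an arc of length zero, it costs $\lceil\Delta_a/2\rceil_+$. By (3), the total cost is at least $\gamma$. Equality requires $\Delta_a-\lambda_a\in\{0,1\}$ on all step arcs and even $\Delta_a$ on all parity arcs. As before, $\pi$ modulo 3 is then a proper colouring of $G$. Conversely, the potential constructed from a colouring in the proof of Theorem 3.1 has cost exactly $\gamma$. □

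## 5 Conclusion

For integral data, total unimodularity makes integral modifications free for an optimistic leader. For a pessimistic leader, measured against the relaxation with margin one, the corresponding condition is that the matroid is cographic. On classes of regular matroids that are closed under minors and 2-sums and have unbounded branch-width, the same condition separates the polynomial cases from the $\mathcal{NP}$-hard ones. With half-integral original weights, even the optimistic problem is hard on every minor-closed class of regular matroids with unbounded branch-width.

Our hardness proof for (P) uses many copies of a Kuratowski graph, which is why Theorem 3.4 assumes closure under 2-sums. We do not classify all minor-closed classes. In particular, we leave open the complexity of (P) for flows in digraphs embedded in a fixed surface other than the sphere, which includes the feedback arc set problem on that surface.
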